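# Testing the Cointegration Ranks of a Matrix Autoregression in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct tests for the row and column ranks of the cointegrated matrix autoregression of Li and Xiao (2024), and find the weakest cointegration that can be detected. With Gaussian errors the tests hold their level in finite samples. This is true for every dimension, lag order and error covariance, and it needs no condition on the characteristic roots. For a $d_1\times d_2$ process of length $T$, integrated of order at most one, both ranks are recovered once the strength of error correction exceeds a multiple of $(d_1+d_2)/T$. No procedure improves this rate. Mixed and higher orders of integration cost at most a factor $\log T$. By contrast, every rotation-invariant test on the vectorized data, including Johansen's, needs strength of order $d_1d_2/T$. Low-degree polynomial statistics meet the same barrier even when they use the matrix structure. The level and power results extend to tensors.

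## 1 Introduction

A cointegration analysis begins by deciding how many long-run relations there are. In the error correction model of Engle and Granger (1987), this is done with the likelihood ratio tests of Johansen (1991, 1995), which need more observations than series. For a $d_1\times d_2$ panel, such as indicators by countries, that requirement is severe. Li and Xiao (2024) proposed the cointegrated matrix autoregression (CMAR), in which the long-run relations $\beta_1'X_t\beta_2$ are bilinear and there are two ranks. Their theory takes the ranks as known and the dimensions as fixed. They close with four problems: testing, hybrid orders of integration, high dimensions, and tensors.

Recently, Hecq, Ricardo and Wilms (2025) selected the two ranks by information criteria and assessed them by simulation. Lopetuso and Caporin (2026) studied a different matrix model, whose ranks they deduce from Johansen's test on the vectorized series. Chen, Giannerini, Goracci and Trapani (2025) estimated the number of common trends in a matrix factor model. For vector series, Zhang, Robinson and Yao (2019) identified cointegration in growing dimension by eigenanalysis. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022a,b) analyzed Johansen-type statistics when the number of series is a fraction of $T$. Chen and Fang (2019) stressed that a rank test should be valid on the whole null hypothesis "rank at most $r$". We know of no earlier test for the two CMAR ranks with a proved level, even in fixed dimension.

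In this paper we solve the testing problem in a form that covers the other three directions. The *strength* of a relation is a singular value of the error correction matrix, defined in Section 2.

1. **Level.** We give explicit $p$-values that are valid at every parameter value in the null, including explosive ones and those with $d_1d_2>T$ (Theorem 1).
2. **Power.** Strength of order $(d_1+d_2)/T$ suffices, with no logarithmic factor, when the short-run dynamics, the trend and a non-separable covariance are all unknown (Theorem 2). With an extra factor $\log T$, polynomial growth of the process can replace the I(1) condition (Theorem 3).
3. **Optimality.** The rate $(d_1+d_2)/T$ is minimax for determining the ranks. Rotation-invariant vector tests need $d_1d_2/T$ (Theorem 4).
4. **Computation.** Low-degree polynomials cannot detect cointegration well below $d_1d_2/T$ (Theorem 5). A polynomial-time version of our test reaches that rate.

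So a relation of fixed strength in a $p\times p$ panel can be found from order $p$ observations, while the vector tests need order $p^2$.

Several ingredients are borrowed. Comparing an out-of-sample fit with the best null fit is the principle of universal inference (Wasserman, Ramdas and Balakrishnan, 2020). Predictive criteria for the cointegration rank go back to Phillips (1996). Our forecasts use an intercept correction (Clements and Hendry, 1996), which is algebraically the IVX filter of Phillips and Magdalinos (2009). The penalized test uses a two-part code (Barron and Cover, 1991). The lower bounds use the second moment method and the low-degree calculation of Bandeira, Kunisky and Wein (2020).

Two steps are specific to this paper. The first reduces a rank hypothesis to scalar regressions with $O(d_1+d_2)$ coefficients, although the model has order $d_1^2+d_2^2$ coefficients and $d_1^2d_2^2$ covariance parameters. The second is a resolvent inequality (Lemma 5). It shows that, after filtering, every linear combination of levels and lagged differences has a well-spread spectrum, whatever its persistence.

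Section 2 sets up the model and Section 3 defines the tests. Section 4 states the main theorems and Section 5 concludes. Appendix A treats non-Gaussian errors and tensors. Appendix B contains all proofs.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$ for the Euclidean, Frobenius and spectral norms, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $L$ for the lag operator. Put $d=d_1+d_2$ and $N=d_1d_2$. We take $T=2n$ and split time into $\mathcal I=\{1,\dots,n\}$ and $\mathcal J=\{n+1,\dots,T\}$. For $W\in\{\mathcal I,\mathcal J\}$, let $\langle u,v\rangle_W=\sum_{t\in W}u_tv_t$, with seminorm $\|\cdot\|_W$ and coordinate projection $P_W$. A *product vector* is $w\otimes a$ with $a\in\mathbb R^{d_1}$ and $w\in\mathbb R^{d_2}$. The set of unit product vectors is $\mathcal G$.

## 2 Cointegrated Matrix Autoregression Models

### 2.1 The model and the hypotheses

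We observe $X_{-k},\dots,X_T\in\mathbb R^{d_1\times d_2}$ from

$$
\Delta X_t=A_1X_{t-1}A_2'+\sum_{i=1}^kB_{i1}\Delta X_{t-i}B_{i2}'+D+E_t,\qquad t=1,\dots,T. \tag{1}
$$

The errors $e_t=\operatorname{vec}(E_t)$ are IID $N(0,\Sigma)$, independent of the initial values, and $\Sigma$ is any positive definite matrix. Put $x_t=\operatorname{vec}(X_t)$, $\Pi=A_2\otimes A_1$, $\Gamma_i=B_{i2}\otimes B_{i1}$, and

$$
A(z)=(1-z)I-\Pi z-\sum_{i=1}^k\Gamma_i(1-z)z^i .
$$

The cointegration ranks are $r_j=\operatorname{rank}A_j$, where we take $A_1=0$ and $A_2=0$ if $\Pi=0$. For $0\le r<d_1$ we test

$$
\mathcal H_r:\ r_1\le r .
$$

Thus $\mathcal H_0$ is the hypothesis of no cointegration. The column rank is tested by transposing the data. We measure the distance from $\mathcal H_r$ by the *strength*

$$
\phi_r=\sigma_{r+1}(A_1)\,\sigma_1(A_2).
$$

It is a singular value of $\Pi$, it does not depend on how scale is shared between $A_1$ and $A_2$, and it vanishes exactly on $\mathcal H_r$.

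### 2.2 Scalar equations

For $\theta=(b_0,\dots,b_k,\delta)$ with $b_i\in\mathbb R^N$ and $\delta\in\mathbb R$, define

$$
v_t(\theta)=b_0'x_{t-1}+\sum_{i=1}^kb_i'\Delta x_{t-i}+\delta .
$$

Let $\Theta_1$ be the set of $\theta$ in which every $b_i$ is a product vector. Let $\Theta_0=\{\theta\in\Theta_1:b_0=0\}$, and let $\Theta_2=\Theta_1-\Theta_1$ be the set of differences. For $g\in\mathcal G$, model (1) gives

$$
y_t(g):=g'\Delta x_t=v_t(\theta_g)+\varepsilon_t(g),\qquad \theta_g=(\Pi'g,\Gamma_1'g,\dots,\Gamma_k'g,\ g'\operatorname{vec}D)\in\Theta_1, \tag{2}
$$

where $\varepsilon_t(g)=g'e_t$. This regression has $O((k+1)d)$ coefficients and one variance. Under $\mathcal H_r$, every $(r+1)$-dimensional subspace of $\mathbb R^{d_1}$ contains a unit vector $a$ with $A_1'a=0$. For such $a$ we have $\theta_{w\otimes a}\in\Theta_0$ for all $w$.

### 2.3 Assumptions

The following assumptions are used only for power. The tests do not use the constant $K\ge2$.

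**Assumption 1.** The spectral norms of $\Sigma$, $\Sigma^{-1}$, $\Pi$ and all $\Gamma_i$ are at most $K$.

**Assumption 2 (order at most one).** For $|z|<1$, $A(z)$ is invertible and $\|(1-z)A(z)^{-1}\|_s\le K$. Moreover $x_t=\mu_0+\mu_1t+x_t^\circ$ with $\Pi\mu_1=0$. Here, for some integer $t_0\ge0$, $x_t^\circ=0$ for $t\le-t_0$ and $A(L)x_t^\circ=e_t$ for $t>-t_0$, the IID errors being extended backwards.

The bound is a form of Ritt's resolvent condition. By the representation theorem (Johansen, 1995, Chapter 4), every I(1) model satisfies it for some $K$, and every constant $D$ arises from some $\mu_0,\mu_1$. There is no restriction on the sizes of $\mu_0$, $\mu_1$ and $t_0$, and no gap is required between the unit roots and the other roots. For example, if $k=0$ and $\Pi$ is symmetric with spectrum in $[-1,0]$, the bound holds with $K=2$ in every dimension.

**Assumption 3 (any order).** $\mathbb E\|x_t\|^2\le T^K$ for $-k\le t\le T$.

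Assumption 3 is an alternative to Assumption 2. It permits mixtures of I(0), I(1), I(2) and higher-order components, as well as seasonal unit roots.

## 3 Testing

A *pilot* is any estimator $(\hat A_j,\hat B_{ij},\hat D)$ computed from $X_{-k},\dots,X_n$. Its ranks need not be restricted. It determines $\hat\Pi=\hat A_2\otimes\hat A_1$ and, through (2), coefficients $\hat\theta_g\in\Theta_1$. Let $\hat w$ be the leading left singular vector of $\hat A_2$, and set

$$
\mathcal G_r=\{\hat w\otimes a:\ \|a\|=1,\ a\text{ in the span of the first }r+1\text{ left singular vectors of }\hat A_1\}.
$$

Write $R_W(g,\theta)=\|y(g)-v(\theta)\|_W^2$. The best fit to the second half without error correction is

$$
S_0(g)=\inf_{\theta\in\Theta_0}R_{\mathcal J}(g,\theta).
$$

### 3.1 The forecast test

For $0<\kappa\le1$, define $T\times T$ matrices $F_\kappa$ and $H_\kappa$ by

$$
(F_\kappa u)_t=\kappa\sum_{s=1}^{t-1}(1-\kappa)^{t-1-s}u_s,\qquad H_\kappa=I-F_\kappa .
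$$

Both are lower triangular Toeplitz matrices, and the second has symbol $H_\kappa(z)=(1-z)/\{1-(1-\kappa)z\}$. We have

$$
\|F_\kappa\|_s\le1,\qquad\|F_\kappa\|_F^2\le\kappa T,\qquad\|H_\kappa\|_s\le2/(2-\kappa). \tag{3}
$$

Choose $0<m\le n$, by default $m=\min(d,n)$, and put $\kappa=m/n$. From each forecast error of the pilot we subtract a moving average of its earlier errors:

$$
S_F(g)=\big\|H_\kappa\{y(g)-v(\hat\theta_g)\}\big\|_{\mathcal J}^2,\qquad
p_r^F=\min\Big\{1,\ \sup_{g\in\mathcal G_r}\Big(\frac{S_F(g)}{S_0(g)}\Big)^{n/2}\Big\}. \tag{4}
$$

A ratio with zero denominator is read as $\infty$. We reject $\mathcal H_r$ at level $\alpha$ if $p_r^F\le\alpha$.

The heuristic reason for the filter is as follows. An error of size $d/T$ in the coefficient of a random walk costs order $d$ in sample, but order $d^2$ out of sample. The excess lies at frequencies below $d/T$, which the filter suppresses.

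### 3.2 The penalized test

For $j\ge1$, let $\Lambda_j\subset\Theta_1$ consist of those $\theta$ for which $\delta$ and the entries of both factors of each $b_i$ lie in $2^{-j}\mathbb Z\cap[-2^j,2^j]$. Define

$$
S_P(g)=\inf_{j\ge1}\ \min_{\theta\in\Lambda_j}\ (2^j|\Lambda_j|)^{2/n}R_{\mathcal J}(g,\theta),
$$

and define $p_r^P$ by (4) with $S_P$ in place of $S_F$. This version is meant for higher orders of integration.

Both $p$-values are nondecreasing in $r$, because the sets $\mathcal G_r$ are nested. We estimate $r_1$ by the first $r$ that is not rejected, and by $d_1$ if all are rejected.

### 3.3 The pilot and computation

Any pilot gives valid tests, including the output of the alternating algorithms of Li and Xiao (2024), whether or not they have converged. For optimal power we use the *regret pilot*. It is any measurable choice of coefficients that minimizes, to within 1,

$$
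\sup_{g\in\mathcal G}\Big\{R_{\mathcal I}(g,\hat\theta_g)-\inf_{\theta\in\Theta_1}R_{\mathcal I}(g,\theta)\Big\}. \tag{5}
$$

The criterion is continuous in the coefficients, so such a choice can be made among rational values.

If $k=0$, then $S_F$ and $S_0$ are quadratic forms in $a$. Given the pilot, (4) is then a generalized eigenvalue problem of size $r+1$. If $k\ge1$, computing $S_0$ is a nonconvex problem, but any lower bound for $S_0$ preserves the level. Problem (5) is also nonconvex. Section 4.4 gives evidence that some computational difficulty is unavoidable.

## 4 Theoretical Properties

### 4.1 Level

**Theorem 1.** *Let $d_1,d_2,k,n$, the initial values and the pilot be arbitrary. For every parameter value of (1) in $\mathcal H_r$ and every $0<\alpha<1$,*

$$
\mathbb P(p_r^F\le\alpha)\le\alpha,\qquad\mathbb P(p_r^P\le\alpha)\le\alpha .
$$

The rank estimator is therefore a lower confidence bound for $r_1$ at level $1-\alpha$, without knowledge of $r_2$. The two tests can be combined through the $p$-value $2\min(p_r^F,p_r^P)$.

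### 4.2 Power

In this subsection we use the regret pilot and write $\phi=\min(\phi_r,1)$. The positive constants $C_0$ and $c_0$ depend only on $K$ and $k$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $m\ge d_1+d_2$. If $\phi\ge C_0m/T$, then*

$$
\mathbb P\{p_r^F\le\exp(-c_0\phi T)\}\ge1-e^{-m}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. If $\phi\ge C_0(d_1+d_2)\log T/T$, then*

$$
\mathbb P\{p_r^P\le\exp(-c_0\phi T)\}\ge1-2/T .
$$

The constants do not depend on the dimensions or the ranks. In fixed dimension, Theorem 2 gives power at the classical local rate $1/T$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $m\ge d_1+d_2$. Estimate both ranks by the forecast test at level $e^{-m}$. If $\Pi=0$, or if*

$$
\min\{1,\ \sigma_{r_1}(A_1)\sigma_1(A_2),\ \sigma_1(A_1)\sigma_{r_2}(A_2)\}\ge\max(C_0,1/c_0)\,m/T, \tag{6}
$$

*then both estimates are correct with probability at least $1-4e^{-m}$.*

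Condition (6) allows the smallest nonzero singular value of $\Pi$ to be of order $(m/T)^2$. The Kronecker structure lets us count relations that are too weak to be seen on their own.

### 4.3 Lower bounds

Call a model *elementary* if $\Gamma_i=0$, $D=0$, $\Sigma=I$, the initial values are zero, and $-\Pi/\phi$ is an orthogonal projection. Here $\phi\in(0,1/4]$ is given. Elementary models satisfy Assumptions 1 and 2 with $K=2$.

**Theorem 4.** *Let $0<\eta\le1$ and $0<\phi\le1/4$.*

*(a) Put $\nu_r=\max\{d_1-r,\ d_2/(r+1)\}$ and suppose $\phi\le\eta^2\nu_r/(20T)$. Any test of $\mathcal H_r$ with level $\alpha$ on elementary models has power at most $\alpha+\eta$ at some elementary model with $\phi_r=\phi$.*

*(b) Suppose $\phi\le\eta^2d_1d_2/(20T)$. Any level $\alpha$ test of $\mathcal H_0$ that is invariant under $x_t\mapsto Ox_t$ for all orthogonal $O$ has power at most $\alpha+\eta$ at every elementary model with ranks $(1,1)$.*

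Since $\nu_0\ge d/2$, part (a) shows that no method reliably separates ranks $(0,0)$ from $(1,1)$ at strength below a small multiple of $d/T$. Together with Corollary 1, this identifies

$$
\frac{d_1+d_2}{T}
$$

as the minimax rate for determining the ranks. For a single hypothesis $\mathcal H_r$, the upper and lower bounds match whenever $r$ is bounded. They also match for all $r\le d_1/2$ when $d_2=O(d_1)$.

Part (b) applies to every test based on canonical correlations of the vectorized data, however its critical values are chosen. Such tests lose at least a factor of order $\min(d_1,d_2)$.

### 4.4 Low-degree polynomials

Let $\mathbb P_0$ be the elementary model with $\Pi=0$. Let $\mathbb P_1$ be the mixture of the elementary models with $A_1=-\phi\beta_1\beta_1'$ and $A_2=\beta_2\beta_2'$, where $\beta_1,\beta_2$ are independent uniform unit vectors.

**Theorem 5.** *Let $0<\phi\le1/4$, and suppose $\eta:=\ell(10\phi T+\ell)/(d_1d_2)\le1/2$. Every polynomial $f$ of degree at most $\ell$ in the data satisfies*

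$$
(\mathbb E_1f-\mathbb E_0f)^2\le2\eta\operatorname{Var}_0(f).
$$

The scale $d_1d_2/T$ is attained in polynomial time. Regard $x_t$ as an $N\times1$ matrix. Then ordinary least squares minimizes (5), the set $\mathcal G_0$ has two points, and $S_0$ comes from a linear regression. By Theorem 2 with $m=N+1$, the resulting test detects strength of order $N/T$.

In the range $d_1+d_2\ll\phi T\ll d_1d_2$, cointegration is therefore detectable, but no polynomial of bounded degree separates the two laws. This is evidence of a computational barrier. It does not rule out all efficient algorithms; see Chen and Li (2026) on the limits of such evidence.

## 5 Conclusions

The two ranks of a CMAR model can be tested with finite-sample control of the level, in any dimension and at any order of integration. The matrix structure lowers the detectable strength from $d_1d_2/T$ to $(d_1+d_2)/T$, and no further.

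Some questions remain. The tests are conservative, the constants in the power bounds are not optimized, and we have not studied numerical performance. The power results assume Gaussian errors. We do not know whether the logarithm in Theorem 3 is needed. The optimal rate for a single hypothesis $\mathcal H_r$ is also open when $\nu_r\ll d$.

## Appendix A Additional Theorems

### A.1 Non-Gaussian errors

**Theorem 6.** *Let the errors be IID with mean zero and covariance $\Sigma$, and suppose $\mathbb E(g'e_t)^4\le K(g'\Sigma g)^2$ for all $g\in\mathcal G$. Under $\mathcal H_r$, for every pilot and $0<x\le n/2$,*

$$
\mathbb P(p_r^F\le e^{-x})\le\frac8{8+x}+\frac{4K}n .
$$

In particular, the test of Corollary 1 has vanishing size as $m\to\infty$ under a fourth moment condition alone.

### A.2 Tensor time series

Consider the vectorized form of (1) with $\Pi=A_s\otimes\dots\otimes A_1$ and with each $\Gamma_i$ an $s$-fold Kronecker product. Product vectors now have $s$ factors. Let $\hat w$ be the Kronecker product of the leading left singular vectors of $\hat A_s,\dots,\hat A_2$, and let $\phi_r=\sigma_{r+1}(A_1)\prod_{j\ge2}\sigma_1(A_j)$.

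**Theorem 7.** *Theorems 1, 2, 3 and 6 hold for this model with $d_1+\dots+d_s$ in place of $d_1+d_2$, and with constants that also depend on $s$. Theorem 4(a) holds for $r=0$ with $\nu_0=\max_jd_j$.*

## Appendix B Proof of the Theorems

Positive constants $C,c$ depend only on $K$ and $k$, and may change from line to line. They never depend on $C_0$, which is chosen last.

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and let $u_t=\varepsilon_t-f_t(\varepsilon_1,\dots,\varepsilon_{t-1})$ for measurable $f_t$. Then $\mathbb P(\|u\|^n\le\alpha\|\varepsilon\|^n)\le\alpha$.*

*Proof.* By Fubini's theorem, the triangular bijection $\varepsilon\mapsto u$ preserves Lebesgue measure. It maps the part of the event inside the centered ball of radius $R$ into the ball of radius $\alpha^{1/n}R$. So the event has probability at most $\alpha$ under the uniform law on any centered ball. The Gaussian density is a decreasing function of the radius, and hence a mixture of these laws. ∎

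*Proof of Theorem 1.* Condition on the data up to time $n$. By Section 2.2, we can fix $g\in\mathcal G_r$ with $\theta_g\in\Theta_0$. Then $S_0(g)\le\|\varepsilon(g)\|_{\mathcal J}^2$.

Condition also on the vectors $e_t-\Sigma g\,\varepsilon_t(g)/(g'\Sigma g)$ for $t\in\mathcal J$. These are independent of the $\varepsilon_t(g)$, $t\in\mathcal J$, which therefore remain IID Gaussian. The data before time $t$ are now functions of $\varepsilon_{n+1}(g),\dots,\varepsilon_{t-1}(g)$.

The residual at time $t$ in $S_F(g)$ equals $\varepsilon_t(g)$ plus a function of the data before $t$. Lemma 1 gives the claim for $p_r^F$.

The residuals in $R_{\mathcal J}(g,\theta)$ have the same form for each fixed $\theta$. For $\alpha'>\alpha$, apply Lemma 1 to each $\theta\in\Lambda_j$ at level $\alpha'/(2^j|\Lambda_j|)$. Summing over $\theta$ and $j$ gives $\mathbb P(p_r^P\le\alpha)\le\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

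### B.2 A common reduction for Theorems 2 and 3

Put $M=m$ for Theorem 2 and $M=d\log T$ for Theorem 3, so that $C_0M/T\le\phi\le1$. We will show that with the stated probability, simultaneously for $W\in\{\mathcal I,\mathcal J\}$, $g\in\mathcal G$, $\theta\in\Theta_2$ and $f\in\mathbb R^N$,

$$
|\langle\varepsilon(g),v(\theta)\rangle_W|\le C\sqrt M\,\|v(\theta)\|_W, \tag{U1}
$$

$$
\sqrt{\phi n}\,|b_0'f|\le C\|v(\theta)\|_W\,(\phi\|f\|+\|\Pi f\|), \tag{U2}
$$

$$
\|\varepsilon(g)\|_{\mathcal J}^2\le Cn, \tag{U3}
$$

$$
S(g)\le\|\varepsilon(g)\|_{\mathcal J}^2+CM. \tag{U4}
$$

Here $S=S_F$ for Theorem 2 and $S=S_P$ for Theorem 3.

**Lemma 2.** *If (U1) holds, the regret pilot satisfies*

$$
\sup_{g\in\mathcal G}\|v(\hat\theta_g-\theta_g)\|_{\mathcal I}^2\le CM. \tag{7}
$$

*If (U1)–(U4) hold and $C_0$ is large enough, the $p$-value is at most $\exp(-c\phi T)$.*

*Proof.* Expanding the square and using (U1), we get for all $\theta\in\Theta_1$

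$$
R_W(g,\theta)\ge\|\varepsilon(g)\|_W^2+\tfrac12\|v(\theta_g-\theta)\|_W^2-CM. \tag{8}
$$

Hence criterion (5) is at most $CM$ at the true coefficients. It follows that $R_{\mathcal I}(g,\hat\theta_g)\le\|\varepsilon(g)\|_{\mathcal I}^2+CM+1$ for all $g$, and (8) gives (7).

The first component of $\hat\theta_g-\theta_g$ is $(\hat\Pi-\Pi)'g$. By (7) and (U2),

$$
|g'(\hat\Pi-\Pi)f|\le C\sqrt{M/(\phi n)}\,(\phi\|f\|+\|\Pi f\|).
$$

If $f$ is a product vector, then $(\hat\Pi-\Pi)f$ is the vectorization of a matrix of rank at most two. Its norm is thus at most $\sqrt2\sup_{g\in\mathcal G}|g'(\hat\Pi-\Pi)f|$. For large $C_0$ we obtain

$$
\|(\hat\Pi-\Pi)f\|\le\tfrac18(\phi\|f\|+\|\Pi f\|)\quad\text{for all product vectors }f. \tag{9}
$$

Take $f=f_2\otimes f_1$, where $f_2$ is the leading right singular vector of $A_2$, and $f_1$ is any unit vector in the span of the first $r+1$ right singular vectors of $A_1$. Then $\|\Pi f\|\ge\phi$, so $\|\hat\Pi f\|\ge\phi/2$ by (9). The minimax characterization of singular values gives $\sigma_{r+1}(\hat A_1)\sigma_1(\hat A_2)\ge\phi/2$.

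Consequently each $g\in\mathcal G_r$ equals $\hat\Pi f$ for a product vector $f$ with $\|f\|\le2/\phi$. For this $f$, (9) gives $\|\Pi f-g\|\le(3+\|\Pi f-g\|)/8$, so $\|\Pi f-g\|\le3/7$. Therefore

$$
g'\Pi f\ge\tfrac12,\qquad\phi\|f\|+\|\Pi f\|\le4 .
$$

For any $\theta\in\Theta_0$, the first component of $\theta_g-\theta$ is $\Pi'g$. So (U2) gives $\|v(\theta_g-\theta)\|_{\mathcal J}^2\ge c\phi n$. By (8), for large $C_0$,

$$
S_0(g)\ge\|\varepsilon(g)\|_{\mathcal J}^2+c\phi n\quad\text{for all }g\in\mathcal G_r .
$$

With (U3) and (U4), this yields $S(g)/S_0(g)\le1-c\phi$ on $\mathcal G_r$. Raise this to the power $n/2$. ∎

### B.3 Uniform deviation bounds

A *Hilbert seminorm* is one of the form $|\theta|=\|U\theta\|$ for a matrix $U$. The seminorms we need are badly conditioned, because stationary and integrated directions have different scales. The next bound does not depend on $U$.

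**Lemma 3.** *For any Hilbert seminorm and $0<\eta\le1$, the set $\{\theta\in\Theta_2:|\theta|=1\}$ contains an $\eta$-net of size at most $(C/\eta)^{Cd}$. The same holds for $\mathcal G$ with the Euclidean norm.*

*Proof.* We use two published facts.

- If $P(y,s)$ is a polynomial of degree at most $\ell\ge1$ in $s\in\mathbb R^p$, the sets $\{y:P(y,s)>0\}$ have VC dimension at most $Cp\log(e\ell)$ (Goldberg and Jerrum, 1995).
- In a class of VC dimension $V$, a family whose pairwise symmetric differences have probability at least $\eta$ has at most $e(V+1)(2e/\eta)^V$ members (Haussler, 1995).

The set $\Theta_2$ is the image of a quadratic map in $2(k+1)d+1$ variables. So the half-spaces $\{y:y'U\theta>0\}$, $\theta\in\Theta_2$, have VC dimension at most $Cd$. Under the standard Gaussian law, the symmetric difference of two such half-spaces has probability equal to the angle between their normals divided by $\pi$. If $|\theta|=|\tilde\theta|=1$, this is at least $|\theta-\tilde\theta|/\pi$. A maximal $\eta$-separated set is therefore a net of the stated size. The proof for $\mathcal G$ is the same. ∎

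**Lemma 4.** *Let each of $\mathcal A$ and $\mathcal B$ be one of the sets in Lemma 3, with its seminorm. Let $\xi$ be a standard Gaussian vector. Let the matrix $B(x,y)$ be bilinear in $(x,y)$, and suppose that on the ambient vector spaces*

$$
\|B(x,y)\|_F\le a|x||y|,\qquad\|B(x,y)\|_s\le b|x||y|.
$$

*Then, with probability at least $1-e^{-M}/100$,*

$$
\sup_{x\in\mathcal A,\,y\in\mathcal B}|\xi'B(x,y)\xi-\operatorname{tr}B(x,y)|\le C(a\sqrt M+bM).
$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for fixed $B$,

$$
\mathbb P\{|\xi'B\xi-\operatorname{tr}B|>C(\|B\|_F\sqrt t+\|B\|_st)\}\le2e^{-t}.
$$

Use successive approximations from $2^{-i}$-nets to write $x=\sum_{i\ge0}x_i$, with convergence in the seminorm. Here $|x_i|\le3\cdot2^{-i}$, and $x_i$ lies in a fixed set of size at most $e^{Cd(i+1)}$. Write $y=\sum_jy_j$ in the same way. Apply the inequality to all possible pairs $(x_i,y_j)$ with $t=C'M(i+j+1)$. Since $M\ge d$, the total failure probability is at most $e^{-M}/100$ for a large constant $C'$. The resulting bounds carry factors $2^{-i-j}$, and summing them proves the claim. ∎

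The vector $\varepsilon(g)\in\mathbb R^T$ is a linear image of the standardized errors, under a map that is linear in $g$ and has norm at most $\sqrt K\|g\|$. So for any fixed $T\times T$ matrix $B$, Lemma 4 gives, uniformly in $g\in\mathcal G$,

$$
|\varepsilon(g)'B\varepsilon(g)-(g'\Sigma g)\operatorname{tr}B|\le C(\|B\|_F\sqrt M+\|B\|_sM). \tag{10}
$$

Applied to $B'B$, this gives

$$
\|B\varepsilon(g)\|^2\le C(\|B\|_F^2+M\|B\|_s^2). \tag{11}
$$

Taking $B=P_{\mathcal J}$ proves (U3) for both theorems.

### B.4 Proof of Theorem 2

Associate with $\theta$ the vector polynomial $q(z)=b_0+(1-z)\sum_{i=1}^kb_iz^{i-1}$. It has degree at most $k$, and

$$
q(1)=b_0,\qquad v_t(\theta)=q(L)'x_{t-1}+\delta .
$$

For $0<\lambda\le1/2$, put $\rho=1-\lambda$ and define

$$
h(z)=H_\lambda(z)\,q(z)'A(z)^{-1}\Sigma^{1/2}=\sum_{j\ge0}h_jz^j,\qquad|\theta|_\lambda^2=\sum_{j\ge0}\|h_j\|^2 .
$$

By Assumption 2, $h$ is bounded and analytic in the unit disc. So $|\cdot|_\lambda$ is a finite Hilbert seminorm.

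**Lemma 5.** *Under Assumptions 1 and 2, the following hold for every $\theta$.*

*(a) $\sup_{|z|<1}\|h(z)\|^2\le C|\theta|_\lambda^2/\lambda$.*

*(b) $\sum_{j\le C/\lambda}\|h_j\|^2\ge c|\theta|_\lambda^2$.*

*(c) If $\lambda\le\phi\le1$, then $\sqrt\phi\,|b_0'f|\le C|\theta|_\lambda(\phi\|f\|+\|\Pi f\|)$ for all $f$.*

*Proof.* Let $s_i=1-\lambda(k+1+i)/(2k+2)$ for $i=0,\dots,k$. These points lie in $(1-\lambda,1-\lambda/2]$. Lagrange interpolation of $s\mapsto q(sz)$ at $s=1$ gives

$$
q(z)=\sum_{i=0}^k\gamma_i\,q(s_iz), \tag{12}
$$

with weights $\gamma_i$ that depend only on $k$.

Fix $|z|<1$ and write $z_i=s_iz$. We have the identity

$$
(1-z)A(z)^{-1}=A(z_i)^{-1}\Big[(1-z)I+\{A(z_i)-A(z)\}(1-z)A(z)^{-1}\Big].
$$

By Assumptions 1 and 2, the bracket has norm at most $|1-z|+C\lambda$. This is at most $C|1-\rho z|$, because $|1-\rho z|\ge\lambda$ and $|1-z|\le|1-\rho z|+\lambda$. Together with (12), this gives $\|h(z)\|\le C\sum_i\|q(z_i)'A(z_i)^{-1}\|$. Since $|1-z_i|\ge\lambda/2$,

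$$
|H_\lambda(z_i)|\ge\frac{|1-z_i|}{|1-z_i|+\lambda}\ge\frac13 .
$$

We conclude that

$$
\|h(z)\|\le C\sum_{i=0}^k\|h(s_iz)\|,\qquad|z|<1. \tag{13}
$$

By Cauchy–Schwarz, $\|h(z)\|\le|\theta|_\lambda(1-|z|)^{-1/2}$. Using this on the right side of (13) proves (a).

For (b), square (13), integrate over centered circles, and let the radius tend to one. By Parseval's identity, for any $J>0$,

$$
|\theta|_\lambda^2\le C_1\sum_j(1-\lambda/2)^{2j}\|h_j\|^2\le C_1\sum_{j\le J}\|h_j\|^2+C_1e^{-\lambda J}|\theta|_\lambda^2 ,
$$

where $C_1\ge1$. Take $J=\log(2C_1)/\lambda$.

For (c), define the $s_i$ with $\phi$ in place of $\lambda$, and use (12) at $z=1$. We still have $|H_\lambda(s_i)|\ge1/3$. Since $A(1)=-\Pi$,

$$
|q(s_i)'f|\le\|q(s_i)'A(s_i)^{-1}\|\,\|A(s_i)f\|\le C\phi^{-1/2}|\theta|_\lambda\,(\|\Pi f\|+C\phi\|f\|).
$$

Summing over $i$ proves (c). ∎

*Proof of Theorem 2.* Set $\lambda=C_*m/n$, where $C_*\ge16$ is fixed in Step 2. Until then, constants do not depend on $C_*$. For large $C_0$ we have $\lambda\le\phi/2$. Lemma 4 is used fewer than 100 times, so all the bounds below hold together with probability at least $1-e^{-m}$.

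*Step 1: decomposition.* Put $\xi_t=\Sigma^{-1/2}e_t$ for $t>-t_0$, and $\xi_t=0$ otherwise. Define

$$
\zeta_t(\theta)=\sum_{j\ge0}h_j\xi_{t-1-j},\qquad1\le t\le T .
$$

For $t\ge2$ we have

$$
\zeta_t-\rho\zeta_{t-1}=\Delta v_t-b_0'\mu_1,\qquad(H_\lambda v)_t-\rho(H_\lambda v)_{t-1}=\Delta v_t .
$$

Subtracting and solving the recursion gives

$$
H_\lambda v(\theta)=\zeta(\theta)+u(\theta),\qquad u(\theta)\in V:=\operatorname{span}\{(1)_{t\le T},\ (\rho^{t-1})_{t\le T}\}. \tag{14}
$$

Let $O_W$ be the orthogonal projection onto $P_WV$, which has rank two. Put $Q=P_{\mathcal I}-O_{\mathcal I}$, so that $Q$ annihilates $V$.

*Step 2: comparison of norms.* Write $\zeta(\theta)=Z_\theta\xi$, where $\xi$ stacks the $\xi_t$ for $-t_0<t\le T$. The matrix $Z_\theta$ is linear in $\theta$ and is a section of the block Toeplitz operator with symbol $zh(z)$. By Lemma 5(a),

$$
\|Z_\theta\|_s^2\le C|\theta|_\lambda^2/\lambda,\qquad\|Z_\theta\|_F^2\le T|\theta|_\lambda^2. \tag{15}
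$$

Row $t$ of $Z_\theta$ contains $h_0,\dots,h_{t-2}$. For large $C_*$, Lemma 5(b) applies to every row with $n/2<t\le n$. Hence

$$
\mathbb E\|Q\zeta(\theta)\|^2\ge\|P_{\mathcal I}Z_\theta\|_F^2-2\|Z_\theta\|_s^2\ge cn|\theta|_\lambda^2 .
$$

Apply Lemma 4 to $Z_\theta'QZ_{\tilde\theta}$ and to $Z_\theta'Z_{\tilde\theta}$, with the seminorm $|\cdot|_\lambda$. By (15), the uniform deviations are at most

$$
C(\sqrt{nm/\lambda}+m/\lambda)\le Cn/\sqrt{C_*}.
$$

Now fix $C_*$ large enough. Since $\Theta_2$ is a cone, we obtain

$$
\|Q\zeta(\theta)\|^2\ge cn|\theta|_\lambda^2,\qquad\|\zeta(\theta)\|^2\le Cn|\theta|_\lambda^2\qquad\text{for all }\theta\in\Theta_2 .
$$

By (14) and the triangularity of $H_\lambda$, we have $\|Q\zeta\|=\|QH_\lambda v\|\le2\|v\|_{\mathcal I}$. Thus $\sqrt n|\theta|_\lambda$, $\|\zeta\|$ and $\|u\|_{\mathcal I}$ are all at most $C\|v\|_{\mathcal I}$.

On $\mathcal I$, the vector $(\rho^{t-1})$ has sum at most $1/\lambda$ and squared norm at least $1/(4\lambda)$. Its cosine with the constant vector is therefore at most $2/\sqrt{\lambda n}\le1/2$. Neither generator of $V$ has larger norm on $\mathcal J$ than on $\mathcal I$. It follows that $\|u\|_{\mathcal J}\le2\|u\|_{\mathcal I}$ for all $u\in V$. Altogether, for $\theta\in\Theta_2$,

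$$
\sqrt n\,|\theta|_\lambda+\|\zeta(\theta)\|+\|u(\theta)\|+\|H_\lambda v(\theta)\|\le C\|v(\theta)\|_{\mathcal I}. \tag{16}
$$

The norms on the left run over the whole sample, while the right side uses only the first half.

*Step 3: proof of (U1) and (U2).* For $W=\mathcal I$, (U2) follows from (16) and Lemma 5(c).

The form $\langle\varepsilon(g),\zeta(\theta)\rangle_W$ has mean zero, because $\zeta_t$ depends only on errors before $t$. By Lemma 4, (15) and (16), for both halves $W$,

$$
|\langle\varepsilon(g),\zeta(\theta)\rangle_W|\le C(\sqrt{nm}+m/\sqrt\lambda)\,|\theta|_\lambda\le C\sqrt m\,\|v(\theta)\|_{\mathcal I}. \tag{17}
$$

By (11) and (16),

$$
|\langle\varepsilon(g),u(\theta)\rangle_W|\le\|O_W\varepsilon(g)\|\,\|u(\theta)\|\le C\sqrt m\,\|v(\theta)\|_{\mathcal I}. \tag{18}
$$

By triangularity, (3) and (11),

$$
|\langle\varepsilon(g),F_\lambda v\rangle_{\mathcal I}|\le\|F_\lambda'P_{\mathcal I}\varepsilon(g)\|\,\|v\|_{\mathcal I}\le C\sqrt m\,\|v\|_{\mathcal I}.
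$$

Since $v=F_\lambda v+\zeta+u$, this proves (U1) for $W=\mathcal I$. Moving the time origin forward by $n$ preserves Assumption 2, with new values of $t_0$ and $\mu_0$. So (U1) and (U2) also hold for $W=\mathcal J$.

*Step 4: proof of (U4).* Take $\theta=\theta_g-\hat\theta_g\in\Theta_2$ and write $\varepsilon=\varepsilon(g)$. By (7), $\|v(\theta)\|_{\mathcal I}\le C\sqrt m$. Comparing symbols shows that $H_\kappa=\{I+(C_*-1)F_\kappa\}H_\lambda$. The corrected forecast errors are therefore

$$
H_\kappa(\varepsilon+v)=\varepsilon-F_\kappa\varepsilon+\zeta+u+(C_*-1)F_\kappa H_\lambda v .
$$

By (3), (11) and (16), each of the last four terms has norm at most $C\sqrt m$. Each also has inner product with $\varepsilon$ on $\mathcal J$ at most $Cm$ in absolute value:

- For $F_\kappa\varepsilon$, use (10) with $B=P_{\mathcal J}F_\kappa$, which has trace zero.
- For $\zeta$ and $u$, use (17) and (18).
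- For the last term, use $\|F_\kappa'P_{\mathcal J}\varepsilon\|\,\|H_\lambda v\|\le Cm$.

Expanding the square gives (U4). Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* By Theorem 1, each rank is overestimated with probability at most $e^{-m}$. If $\Pi\ne0$, Theorem 2 and (6) give $p^F_{r_1-1}\le e^{-m}$ with probability at least $1-e^{-m}$. By monotonicity, every $r<r_1$ is then rejected. The same argument applies to the columns. ∎

### B.5 Proof of Theorem 3

Define the norm $|b|_*=\max_{f\ne0}|b'f|/(\phi\|f\|+\|\Pi f\|)$. Then (U2) says that $\sqrt{\phi n}\,|b_0|_*\le C\|v(\theta)\|_W$. Write $\mathbf b=(b_0,\dots,b_k)$.

**Lemma 6.** *Suppose Assumption 1 holds and $C/n\le\phi\le1$. For each fixed $\theta$ and each half $W$,*

$$
\mathbb P\{\|v(\theta)\|_W<c\sqrt{\phi n}\,|b_0|_*\}\le e^{-c\phi n},\qquad\mathbb P\{\|v(\theta)\|_W<c\|\mathbf b\|\}\le e^{-cn}.
$$

*Proof.* Given the data before $W$, the vector $(v_t)_{t\in W}$ equals $\mu+Z\xi$, where $\mu$ is fixed and $\xi$ stacks the standardized errors in $W$. Suppose $Z$ has $p$ singular values at least $\tau>0$. Shifting a centered Gaussian vector can only lower the probability of a centered ball. So the Chernoff bound gives

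$$
\mathbb P(\|v\|_W^2<e^{-3}\tau^2p)\le\mathbb P(\chi_p^2<e^{-3}p)\le e^{-p}. \tag{19}
$$

Let $\ell=\lceil1/\phi\rceil$, and take $p\ge c\phi n$ disjoint blocks of length $2\ell+k+1$ in $W$. For a given block, let $\psi_t$ take the values $(1,2,\dots,\ell,\dots,2,1)/\ell$ at its first $2\ell-1$ dates and vanish elsewhere.

Adding $A(L)f\psi_t$ to $e_t$ changes $x_t$ by $f\psi_t$, and so changes $v_t$ by $q(L)'f\psi_{t-1}$. All these changes are supported in the block. The change in the errors has norm at most $C\sqrt\ell\,(\phi\|f\|+\|\Pi f\|)$. The entries of the change in $v$ sum to $\ell\,b_0'f$, so its norm is at least $c\sqrt\ell\,|b_0'f|$.

Different blocks give orthogonal changes in the errors and orthogonal changes in $v$. With the maximizing $f$, this shows that $Z$ has $p$ singular values at least $c|b_0|_*$. The first claim follows from (19).

For the second claim take $\ell=1$, so that $p\ge cn$. The change in $v$ then lists the coefficients of the polynomial $q(z)'f$. For a suitable unit vector $f$, its norm is at least $c\|\mathbf b\|$. Apply (19) again. ∎

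*Proof of Theorem 3.* The hypothesis implies that $T$ is large when $C_0$ is. By Markov's inequality, $\sum_t\|x_t\|^2\le T^{K+3}$ with probability at least $1-1/T$. Taking expectations in (1) gives $\|D\|_F\le CT^{K/2}$. So on this event the linear maps $\theta\mapsto v(\theta)$ and $g\mapsto\varepsilon(g)$ have norms at most $T^{C_1}$, for a constant $C_1$.

Take Euclidean $T^{-C_3}$-nets of $\{\theta\in\Theta_2:\|\theta\|=1\}$ and of $\mathcal G$, with $C_3$ chosen below. By Lemma 3 they have at most $e^{CM}$ points. For large $C_0$, both lower bounds of Lemma 6 hold at all net points, except with probability $e^{-M}$.

At a net point with $\|\mathbf b\|\le T^{-C_1}/4$ we have $|\delta|\ge1/2$, and hence $\|v(\theta)\|_W\ge1/4$. At the other net points we use the second bound of Lemma 6. Thus at every net point

$$
T^{-C_2}\le\|v(\theta)\|_W\le T^{C_1}, \tag{20}
$$

where $C_2$ does not depend on $C_3$.

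For fixed $g,\theta$ and real $s$, successive conditioning gives

$$
\mathbb E\exp\{s\langle\varepsilon(g),v(\theta)\rangle_W-Ks^2\|v(\theta)\|_W^2/2\}\le1 .
$$

Take a union bound over both nets and over $s=\pm2^j$ with $|j|\le C\log T$. Except with probability $e^{-M}$, all these choices satisfy

$$
|\langle\varepsilon,v\rangle_W|\le CM/|s|+K|s|\,\|v\|_W^2/2 .
$$

By (20), one of the values $|s|$ is within a factor two of $\sqrt M/\|v\|_W$. So (U1) and (U2) hold on the nets.

Moving to the nearest net points changes $\|v\|_W$ by at most $T^{C_1-C_3}$, and $\langle\varepsilon,v\rangle_W$ by at most $2T^{2C_1-C_3}$. It changes $\sqrt{\phi n}\,|b_0|_*$ by at most $T^{1-C_3}$, since $|b|_*\le\|b\|/\phi$ and $\phi\ge1/n$. With $C_3=2C_1+C_2+3$, each change is at most half of the lower bound in (20). By homogeneity, (U1) and (U2) hold throughout $\mathcal G\times\Theta_2$.

It remains to prove (U4). The factors of each product vector in $\theta_g$ can be chosen with norms at most $\sqrt K$, and the intercept is at most $T^C$ in absolute value. Rounding them with $j=\lceil C\log T\rceil$ gives $\theta\in\Lambda_j$ with $\|v(\theta-\theta_g)\|\le1$. By (U1), $R_{\mathcal J}(g,\theta)\le\|\varepsilon(g)\|_{\mathcal J}^2+CM$. Also $(2^j|\Lambda_j|)^{2/n}\le e^{CM/n}\le1+C'M/n$. With (U3), this gives (U4).

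The total failure probability is at most $1/T+3e^{-M}\le2/T$. Lemma 2 completes the proof. ∎

### B.6 Proof of Theorems 4 and 5

Consider a vector process with $\Delta x_t=-\phi\beta\beta'x_{t-1}+e_t$, where $\|\beta\|=1$, $x_0=0$ and $\Sigma=I$. Let $\mathcal L_\beta$ be its likelihood ratio with respect to the pure random walk.

**Lemma 7.** *For $0<\phi\le1/4$, we have $\mathbb E_0\mathcal L_\beta\mathcal L_{\tilde\beta}=G\{(\beta'\tilde\beta)^2\}$, where $G(s)=\sum_{j\ge0}G_js^j$ satisfies*

$$
G(s)\le e^{5\phi Ts}\quad(0\le s\le1),\qquad0\le G_j\le(5\phi T+j)^j/j! .
$$

*Proof.* The increments in direction $\beta$ have covariance $H_\phi H_\phi'$, and those orthogonal to $\beta$ are white noise. Let $\omega_1,\dots,\omega_T$ be the eigenvalues of $H_\phi H_\phi'-I=F_\phi F_\phi'-F_\phi-F_\phi'$. By (3) and $\det H_\phi=1$,

$$
-1<\omega_i\le\tfrac12,\qquad\prod_i(1+\omega_i)=1,\qquad\sum_i\omega_i\le\phi T,\qquad\sum_i\omega_i^2\le9\phi T .
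$$

After a rotation of time that does not depend on $\beta$, the increments are independent $N(0,I+\omega_i\beta\beta')$ vectors. Gaussian integration then gives the stated identity with $G(s)=\prod_i(1-\omega_i^2s)^{-1/2}$.

The function $\log G$ is convex and vanishes at zero, and

$$
\log G(1)=-\tfrac12\sum_i\log(1-\omega_i)\le\tfrac12\sum_i(\omega_i+\omega_i^2)\le5\phi T .
$$

This proves the first bound. The coefficient of $s^j$ in $\log G$ lies in $[0,5\phi T/j]$. So $G$ is dominated coefficientwise by $(1-s)^{-5\phi T}$, which proves the second. ∎

For independent uniform unit vectors $u,\tilde u\in\mathbb R^p$,

$$
\mathbb E(u'\tilde u)^{2j}=\frac{(2j-1)!!}{p(p+2)\cdots(p+2j-2)}\le\frac{(2j-1)!!}{p^j}. \tag{21}
$$

Summing the series gives $\mathbb E\exp\{t(u'\tilde u)^2\}\le(1-2t/p)^{-1/2}$ for $0\le t<p/2$.

*Proof of Theorem 4.* We use two mixtures of elementary alternatives, each with $\phi_r=\phi$.

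In the first, $A_2=\operatorname{diag}(1,0,\dots,0)$ and $A_1=-\phi\operatorname{diag}(I_r,uu')$, where $u$ is a uniform unit vector in $\mathbb R^{d_1-r}$. The null model replaces $uu'$ by zero. The two laws differ only in the last $d_1-r$ entries of the first column, which are independent of the other entries. The likelihood ratio given $u$ is $\mathcal L_u$.

In the second, $A_1=-\phi\operatorname{diag}(I_{r+1},0)$ and $A_2=uu'$, where $u$ is a uniform unit vector in $\mathbb R^{d_2}$. The null model is $\Pi=0$. The likelihood ratio given $u$ is a product of copies of $\mathcal L_u$ over $r+1$ independent rows.

Choose the mixture corresponding to the larger term in $\nu_r$. By Lemma 7 and (21), its chi-square divergence from its null is at most

$$
(1-10\phi T/\nu_r)^{-1/2}-1\le(1-\eta^2/2)^{-1/2}-1\le\eta^2 .
$$

So the total variation distance is at most $\eta$, and the average power is at most $\alpha+\eta$. This proves (a).

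An invariant test has the same power at $\Pi=-\phi\beta\beta'$ for all unit $\beta\in\mathbb R^N$, whether or not $\beta$ is a product vector. Average over the whole sphere and repeat the calculation with $N$ in place of $\nu_r$. This proves (b). ∎

*Proof of Theorem 5.* Polynomials in the levels are polynomials of the same degree in the increments, which are standard Gaussian under $\mathbb P_0$. The ratio $\mathcal L_\beta$ is a fixed square-integrable function of $(\beta'\Delta x_t)_{t\le T}$. By Mehler's formula, the degree $i$ Hermite components of $\mathcal L_\beta$ and $\mathcal L_{\tilde\beta}$ have inner product equal to a constant times $(\beta'\tilde\beta)^i$. By Lemma 7, this constant is $G_j$ for $i=2j$ and zero for odd $i$.

For $\beta=\beta_2\otimes\beta_1$, (21) gives $\mathbb E(\beta'\tilde\beta)^{2j}\le4^j(j!)^2/N^j$. So the projection of $d\mathbb P_1/d\mathbb P_0-1$ onto polynomials of degree at most $\ell$ has squared norm

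$$
\sum_{1\le j\le\ell/2}G_j\,\mathbb E(\beta'\tilde\beta)^{2j}\le\sum_{1\le j\le\ell/2}\Big\{\frac{4j(5\phi T+j)}N\Big\}^j\le\sum_{j\ge1}\eta^j\le2\eta .
$$

The claim follows by Cauchy–Schwarz. ∎

### B.7 Proof of Theorems 6 and 7

*Proof of Theorem 6.* Condition on the data up to time $n$ and choose $g$ as in Section B.1. Put $\sigma^2=g'\Sigma g$. The corrected forecast errors are $\varepsilon_t-f_t$, where $f_t$ is predictable. By Chebyshev's inequality, $\|\varepsilon\|_{\mathcal J}^2\ge n\sigma^2/2$ except with probability $4K/n$. On this event, $p_r^F\le e^{-x}$ implies

$$
2\langle f,\varepsilon\rangle_{\mathcal J}-\|f\|_{\mathcal J}^2\ge(1-e^{-2x/n})\|\varepsilon\|_{\mathcal J}^2\ge x\sigma^2/2 .
$$

The inequality of Dubins and Savage (1965) states that a sum $Y$ of martingale differences, with total conditional variance $V$, satisfies $\mathbb P(Y\ge aV+b)\le1/(1+ab)$ for $a,b>0$. Apply it with $Y=\langle f,\varepsilon\rangle_{\mathcal J}$, $V=\sigma^2\|f\|_{\mathcal J}^2$, $a=1/(2\sigma^2)$ and $b=x\sigma^2/4$. ∎

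*Proof of Theorem 7.* Kronecker products still map product vectors to product vectors, so (2) and the level arguments are unchanged. The number of factors enters the power proofs in three places.

1. In Lemma 3, the parametrization has degree $s$ and $2(k+1)\sum_jd_j+1$ variables. The entropy bound holds with a constant depending on $s$.
2. Before (9), a difference of two product vectors lies in a tensor product of $s$ spaces of dimension at most two. That space has an orthonormal basis of at most $2^s$ product vectors, so $\sqrt2$ is replaced by $2^{s/2}$. The singular value argument after (9) uses the leading singular vector in each mode $j\ge2$.
3. The grid $\Lambda_j$ rounds $s$ factors for each $b_i$. Its log-cardinality remains at most $Cj(d_1+\dots+d_s)$.

For the lower bound, take $\Pi=-\phi\beta\beta'$, where the factor of $\beta$ in the largest mode is uniform and the other factors are fixed coordinate vectors. The calculation for the first mixture in the proof of Theorem 4 then applies. ∎
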